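# The Representation Cost of Monotonicity: A Short Proof by a Change of Coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotonicity is a common constraint on learned features, and one would like to know how many output dimensions it costs. Krasnov, Bertalanič and Fortuna proved that if a smooth feature extractor with $N^*$ outputs, $k$ of them non-monotone, sorts a finite dataset into disjoint balls, then an increasing extractor with $N^*+k\le 2N^*$ outputs sorts it in the same way into disjoint ellipsoids. Their proof rests on a decomposition theorem and a lemma on fitting ellipsoids inside semi-metric balls. We give a two-step proof that needs neither: append a small multiple of the sum of the inputs, then apply a shear. The same proof allows ellipsoids in the hypothesis and shows that one extra output is enough, whatever the value of $k$.

## 1 Introduction

A monotone model guarantees that raising an input never lowers an output. Many architectures provide this guarantee, including min–max networks [8], Lipschitz networks with a linear residual connection [3, 7], and the monotonic Kolmogorov–Arnold networks of Krasnov, Bertalanič and Fortuna [4]. When such a model is used as an encoder, it matters whether it can still group the data as an unconstrained encoder does.

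The main theorem of [4] says that it can, if each non-monotone output is replaced by two outputs. The proof given there, which is the only earlier one we know, first makes the extractor monotone and then rebuilds the neighborhoods around the new features. We work in the opposite order. We fix the neighborhoods while the features have barely moved, and then obtain monotonicity from an invertible linear map, which carries the neighborhoods along.

**This note makes two contributions.**

**C1: A short proof of the full theorem.** The argument uses no auxiliary theorem. It needs only that ellipsoids are open, that invertible linear maps preserve them, and that a continuous function on a cube is bounded.

**C2: A stronger statement from the same argument.** Theorem 1 permits dimension $N^*+1$ as well as $N^*+k$. It also covers ellipsoidal neighborhoods in the hypothesis, an extension left open in [4, Section 5].

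## 2 Related Work

**Representation cost of monotonicity.** The problem, the definitions and the bound $N^*+k$ are due to [4, Theorem 3]. We keep two ideas from that proof. One is the addition of a large multiple of $x_1+\dots+x_N$, which is used there to treat a Taylor remainder. The other is the use of finiteness of the dataset to choose a small parameter, as in [4, Lemma 2]. What we add is the use of linear invariance to dispense with the rest of the construction.

**Monotonicity from a linear term.** It is well known that a Lipschitz function becomes coordinatewise increasing when a steep linear function is added to it. See Zlobec [10], and see Chabrillac and Crouzeix [1] for earlier work deriving properties of Lipschitz functions from monotone ones. Kitouni, Nolte and Williams [3, 7] build their networks from the expression $g(x)+\lambda\sum_a x_a$, which is also the first block of our construction.

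**Expressiveness under order constraints.** Mikulincer and Reichman [6] study interpolation of monotone data by monotone networks, and Liu et al. [5] certify monotonicity of trained networks. Here the partition need not respect the order of the inputs. A closer analogue is Smale's construction [9] (see also [2]), which places arbitrary dynamics inside a competitive or cooperative system with one more dimension. None of these results is used in our proofs.

## 3 Monotonicity as a Change of Coordinates

### 3.1 Background: Semantic Neighborhoods

We use the setting of [4], with a fixed smoothness order $K\ge1$.

**Definition 1 (Feature extractor).** Any map $F=(F^1,\dots,F^{N^*}):[-1,1]^N\to\mathbb R^{N^*}$ of class $C^K$ is called a *feature extractor*.

**Definition 2 (Monotonicity).** A coordinate $F^j$ is *increasing* if all its first partial derivatives are nonnegative on the cube. It is *decreasing* if $-F^j$ is increasing, and *non-monotone* if it is neither. The extractor is *increasing* if all its coordinates are.

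**Definition 3 (Semantic neighborhood).** Given a center $c$, a positive definite matrix $\mathbf A$ and a radius $R>0$, the corresponding *semantic neighborhood* is the open ellipsoid
$$E(c,\mathbf A,R)=\{y:(y-c)^\top\mathbf A(y-c)<R^2\}.$$
It is *ball-shaped* if $\mathbf A=\mathbf I$.

**Definition 4 (Dataset and induced partition).** A *dataset* is a finite set $D\subset[-1,1]^N$. If pairwise disjoint semantic neighborhoods $C_1,\dots,C_M$ cover $F(D)$, we say that $F$ *induces* the partition of $D$ into the sets $\{x\in D:F(x)\in C_i\}$.

Data points also carry class labels in [4]. The theorem does not involve them, so we omit them.

### 3.2 Enforcing Monotonicity by a Shear

Write $s(x)=x_1+\dots+x_N$, and let $\mathbf 1_n\in\mathbb R^n$ be the all-ones vector. With $m\ge1$ extra outputs, our extractor is
$$F'(x)=\bigl(F(x)+\lambda s(x)\mathbf 1_{N^*},\ \lambda^{-1}s(x)\mathbf 1_m\bigr).\tag{1}$$
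A large $\lambda$ does two jobs. It makes $F'$ increasing. It also makes $F'$ the image under a shear of a small perturbation of $(F,0)$, so the partition survives.

### 3.3 Theoretical Analysis

We state the results here and prove them in Appendix A.

**Theorem 1 (Representation cost of monotonicity).** *Suppose that a feature extractor $F:[-1,1]^N\to\mathbb R^{N^*}$ has $k$ non-monotone coordinates and induces a partition of a dataset $D$ through semantic neighborhoods $C_1,\dots,C_M$. For every integer $m\ge\min(k,1)$, there are an increasing feature extractor $F':[-1,1]^N\to\mathbb R^{N^*+m}$ and pairwise disjoint semantic neighborhoods $C'_1,\dots,C'_M$ such that*
$$F'(x)\in C'_i\iff F(x)\in C_i\qquad\text{for all }x\in D\text{ and all }i.$$

Taking $m=k$ and ball-shaped $C_i$ gives exactly [4, Theorem 3], with $N'=N^*+k\le2N^*$. Taking $m=1$ gives $N'=N^*+1$. Applying the theorem to a scalar interpolant of the block numbers gives the following.

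**Corollary 2 (Two outputs suffice).** *For every $N'\ge2$, every partition of a dataset is induced by an increasing polynomial feature extractor with $N'$ outputs. This is false for $N'=1$.*

**Practical implications.** To obtain (1) from an existing encoder, one adds only a linear skip connection and one output. Nothing is lost on or off the dataset, since a linear readout recovers the original features on the whole cube: $F^j=F'^{\,j}-\lambda^2F'^{\,N^*+1}$.

## 4 Discussion and Limitations

**The change of coordinates replaces both auxiliary results.** The proof in [4] has three stages:

1. It decomposes $F$ into increasing and decreasing parts, using a Taylor expansion, a split of the monomials by sign, a correction of the remainder and a rescaling of the cube.
2. It interleaves these parts as pairs of coordinates and introduces a semi-metric that recovers the old distances.
3. It fits ellipsoids into the unbounded balls of that semi-metric by rotating $k$ coordinate planes and choosing weights.

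The first stage can be shortened by treating all of $F$ as the remainder, but the other two stages then remain. Our proof splits no coordinate and uses no semi-metric or rotation. Its new neighborhoods are the old ones, extended to the larger space and sheared.

**Partitions alone do not determine a feature size.** By Corollary 2, two monotone outputs reproduce any partition of finite data. A requirement that the width grow with $N^*$ must therefore come from additional conditions, such as limits on slopes, eccentricity or architecture.

**Limitations.** (i) As in [4], the new neighborhoods are ellipsoids even when the old ones are balls. The shear distorts Euclidean distances, so we claim nothing about nearest-neighbor accuracy. (ii) The parameter $\lambda$ may be large if $F$ is steep or a feature vector lies near the boundary of its neighborhood. (iii) We do not address whether training finds such an extractor.

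## 5 Conclusion

Ellipsoidal partitions are unchanged by invertible linear maps of feature space, while monotonicity depends on the coordinates chosen. Once the sum of the inputs is one of the features, some choice of coordinates makes every feature increasing. This proves the representation-cost theorem and shows that one extra output is enough.

## References

[1] Y. Chabrillac and J.-P. Crouzeix. Continuity and differentiability properties of monotone real functions of several real variables. *Mathematical Programming Study* 30, 1987.

[2] G. A. Enciso. On a Smale theorem and nonhomogeneous equilibria in cooperative systems. *Proc. Amer. Math. Soc.* 136:2901–2909, 2008.

[3] O. Kitouni, N. Nolte and M. Williams. Robust and provably monotonic networks. arXiv:2112.00038, 2021.

[4] M. Krasnov, B. Bertalanič and C. Fortuna. Monotonic Kolmogorov–Arnold networks: A theoretical and empirical study of monotonicity as an inductive bias. arXiv:2606.17886, 2026.

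[5] X. Liu, X. Han, N. Zhang and Q. Liu. Certified monotonic neural networks. arXiv:2011.10219, 2020.

[6] D. Mikulincer and D. Reichman. Size and depth of monotone neural networks: interpolation and approximation. arXiv:2207.05275, 2022.

[7] N. Nolte, O. Kitouni and M. Williams. Expressive monotonic neural networks. arXiv:2307.07512, 2023.

[8] J. Sill. Monotonic networks. *Advances in Neural Information Processing Systems* 10, 1998.

[9] S. Smale. On the differential equations of species in competition. *J. Math. Biol.* 3:5–7, 1976.

[10] S. Zlobec. On two simple decompositions of Lipschitz functions. *Optimization* 57, 2008.

## Appendix A: Full Proofs

### A.1 Proof of Theorem 1 (Representation Cost of Monotonicity)

An invertible linear map $T$ sends $E(c,\mathbf A,R)$ onto $E(Tc,T^{-\top}\mathbf AT^{-1},R)$, and it preserves membership and disjointness. Composing an extractor with $T$ therefore keeps the induced partition. If $m=0$, then $k=0$, and it suffices to let $T$ negate the decreasing coordinates. Now let $m\ge1$, $\lambda>0$ and $s(x)=x_1+\dots+x_N$.

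*Step 1: Append.* Write $C_i=E(c_i,\mathbf A_i,R_i)$, and in $\mathbb R^{N^*}\times\mathbb R^m$ put
$$G(x)=\bigl(F(x),\ \lambda^{-1}s(x)\mathbf 1_m\bigr),\qquad B_i=\{(y,t):(y-c_i)^\top\mathbf A_i(y-c_i)+\|t\|^2<R_i^2\}.$$
The $B_i$ are semantic neighborhoods, and they are disjoint because $(y,t)\in B_i$ implies $y\in C_i$. If $F(x)\in C_i$, then as $\lambda\to\infty$ the point $G(x)$ tends to $(F(x),0)$, which lies in the open set $B_i$. Since $D$ is finite, $G$ induces the given partition through the $B_i$ for all large $\lambda$.

*Step 2: Shear.* The linear map $T(y,t)=(y+\lambda^2t_1\mathbf 1_{N^*},\,t)$ is invertible. Hence, for all large $\lambda$, the $C^K$ map
$$F'(x)=T(G(x))=\bigl(F(x)+\lambda s(x)\mathbf 1_{N^*},\ \lambda^{-1}s(x)\mathbf 1_m\bigr)$$
induces the same partition through $C'_i=T(B_i)$. Its first partial derivatives are $\partial F^j/\partial x_a+\lambda$ and $\lambda^{-1}$. The continuous functions $\partial F^j/\partial x_a$ are bounded on the cube, so for all large $\lambda$ the map $F'$ is also increasing. ∎

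### A.2 Proof of Corollary 2 (Two Outputs Suffice)

Number the blocks $1,\dots,M$, and let $b(d)$ be the number of the block containing $d\in D$. The polynomial
$$p(x)=\sum_{d\in D}b(d)\prod_{e\in D\setminus\{d\}}\frac{\|x-e\|^2}{\|d-e\|^2}$$
equals $b$ on $D$, so it induces the partition through the intervals $(i-\frac12,i+\frac12)$. Apply Theorem 1 to $p$ with $m=N'-1$. By (1), the resulting extractor is polynomial.

For $N'=1$, take $N=1$ and the partition of $D=\{-1,0,1\}$ into $\{-1,1\}$ and $\{0\}$. An increasing scalar extractor $f$ satisfies $f(-1)\le f(0)\le f(1)$. A semantic neighborhood in $\mathbb R$ is an interval, so one that contains $f(-1)$ and $f(1)$ also contains $f(0)$. Thus $f$ cannot induce this partition. ∎
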